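\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{RNN Covers meet Online Learning: A Short Proof of the Covering Number Bounds for DRQN and DEQN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep recurrent Q-networks (DRQNs) and deep echo state Q-networks (DEQNs) are used for dynamic spectrum access, where training data are scarce.
Safavinejad, Chang and Liu compared the two by bounding the covering numbers of recurrent neural networks (RNNs) and echo state networks (ESNs).
Their proof unrolls $t$ time steps into $2t$ covers, each taken from a matrix covering lemma that rests on Maurey sparsification.
This paper gives a short, self-contained proof with three covers.
Each weight matrix is described once, by a sequence of greedy moves, and the sequences are counted.
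We obtain the ESN bound as stated, and the RNN bound with its input and recurrent terms improved by factors of at least $t$ and $t-1$.
The printed RNN bound omits dimension factors that appear in its derivation.
We restore them and show that the printed formula is false in general.
\end{abstract}

\begin{IEEEkeywords}
Covering Numbers, Recurrent Neural Network (RNN), Echo State Network (ESN), Online Gradient Descent, Deep Reinforcement Learning
\end{IEEEkeywords}

\section{Introduction}

A secondary user in a dynamic spectrum access network has to learn when to transmit from a small number of partial observations.
DRQN~\cite{Hausknecht} summarizes these observations with a fully trained RNN.
DEQN~\cite{Chang} uses an ESN, in which only the output matrix is trained.
Since the error of fitted Q-iteration can be bounded through the covering number of the Q-network~\cite{Fan}, Safavinejad, Chang and Liu~\cite{SCL} compared the two designs by bounding their covering numbers under Frobenius norm constraints.
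These bounds, Propositions 1 and 2 of~\cite{SCL}, are the main theoretical results of that work.

A proof of the RNN bound faces two challenges.
\begin{itemize}
\item Challenge 1: Dimension dependence: An $m\times d$ weight matrix may contribute only a factor $m\ln(2md)$ to the logarithm of the covering number, although it has $md$ entries. The usual remedy is to approximate the matrix only on the data that it multiplies.
\item Challenge 2: Feedback: The data that the recurrent matrix multiplies are the hidden states, and these depend on the recurrent matrix itself.
\end{itemize}

The proof in~\cite{SCL} handles Challenge 1 by citing the matrix covering lemma of Bartlett, Foster and Telgarsky~\cite[Lemma 3.2]{BFT}, which relies on Maurey's random sparsification~\cite{Pisier}.
It avoids Challenge 2 by treating every time step as a new layer.
This takes $2t$ covers with separately tuned radii, and inductions on the cover size, the error and the state norm.

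Chen, Li and Zhao~\cite{Chen} instead cover each of the three matrices once, using Lipschitz continuity in the weights and a volume argument; see also~\cite{Cheng}.
Their covering bound scales with the number of parameters, so it does not meet Challenge 1.
The operator norm covers of Wei and Ma~\cite[Lemma B.3]{WeiMa} could be used in the same scheme, but they cost $36p\ln(9p)$ with $p=\max\{m,d\}$ in place of $m\ln(2md)$.

In this paper, we keep the three-matrix scheme of~\cite{Chen} and meet both challenges with one elementary lemma.
We walk from the zero matrix toward the matrix to be covered.
At each step there are $2md$ possible moves, computed from the data that the \emph{current} matrix produces.
These data are known from the earlier moves, so feedback costs nothing.

Building covers from online learning is due to Zhang~\cite{Zhang}; see also~\cite{Sabato}, and~\cite{Mirrokni} for a related deterministic proof of Maurey's lemma.
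Our walk is projected online gradient descent~\cite{Zinkevich}, followed by the standard averaging of predictors~\cite{CCG}.
What we add is to let the available moves change with the iterate, so that the method applies to a nonlinear recurrence.

The contributions are the following:
\begin{enumerate}
\item Both bounds of~\cite{SCL} are proved without any imported covering result, random sampling, or induction on covers.
\item The input and recurrent terms of the RNN bound are reduced by factors of at least $t$ and $t-1$, with no loss in the constants.
\item The printed RNN bound is corrected. We show that it fails in general, and that our bound implies it for long sequences.
\end{enumerate}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:analysis} states the bounds and compares them with~\cite{SCL}, and Section~\ref{sec:conclusion} concludes.
The complete proofs of the two bounds are in Appendices~\ref{apx:rnn} and~\ref{apx:esn}.

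\section{Recurrent and Echo State Q-Networks}
\label{sec:model}

This section recalls the setting of~\cite{SCL}.
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

\subsection{Update Equations}

Fix $n$ input sequences of length $t$, and let the columns of $X_i\in\mathbb{R}^{d_x\times n}$ be their observations at time $i$.
The input, recurrent and output weights are $W\in\mathbb{R}^{d_h\times d_x}$, $U\in\mathbb{R}^{d_h\times d_h}$ and $V\in\mathbb{R}^{d_y\times d_h}$.
The network computes
\begin{equation}
H_0=0,\qquad H_i=\sigma_h(WX_i+UH_{i-1}),\qquad Y_t=\sigma_y(VH_t).
\end{equation}
The activations act on each column.
They are Lipschitz in the Euclidean norm with constants $\rho_h,\rho_y>0$, and $\sigma_h(0)=0$.
We write $H_i(W,U)$ when the weights need to be shown.

\subsection{Function Classes}

For given positive constants, we require
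\begin{equation}
\label{eqn:constraints}
\|W\|\le B_{in},\qquad \|U\|\le B_{rec},\qquad \|V\|\le B_{out},\qquad \|X_i\|\le B_X,
\end{equation}
and we call such weights admissible.
The class $\mathcal{H}_{RNN,t}$ contains all networks with admissible weights.
In $\mathcal{H}_{ESN,t}$, admissible $W$ and $U$ are fixed and only $V$ varies.

As in~\cite[Appendix A]{SCL}, $B_X$ bounds the whole input matrix.
If it bounds only single observations, it must be replaced below by $\sqrt{n}B_X$.

\section{Theoretical Analysis of the Covering Numbers}
\label{sec:analysis}

In this section we state the two bounds and then relate them to the formulas printed in~\cite{SCL}.

\begin{definition}
The covering number $\mathcal{N}(\mathcal{H},\epsilon,\|\cdot\|)$ is the smallest size of a set of $d_y\times n$ matrices, called centers, such that the output $Y_t$ of every network in $\mathcal{H}$ is within distance $\epsilon$ of a center.
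\end{definition}

This is Definition 1 of~\cite{SCL} in matrix form.
In particular, the centers need not be outputs of networks in $\mathcal{H}$.

\subsection{Upper bounds for RNN and ESN}

Put
\begin{equation}
q=\rho_hB_{rec},\qquad K=\rho_y\rho_hB_{out}B_{in}B_X,\qquad
S_i=\sum_{k=0}^{i-1}q^k,\qquad D_t=\sum_{k=1}^{t-1}q^kS_{t-k}.
\end{equation}

\begin{proposition}
\label{prop:rnn}
For every $\epsilon>0$,
\begin{align}
\label{eqn:rnn}
&\ln\mathcal{N}(\mathcal{H}_{RNN,t},\epsilon,\|\cdot\|)\nonumber\\
&\quad\le\frac{9K^2}{\epsilon^2}\Big[d_yS_t^2\ln(2d_yd_h)+d_hS_t^2\ln(2d_hd_x)+d_hD_t^2\ln(2d_h^2)\Big].
\end{align}
\end{proposition}

\textit{Proof}: The proof is given in Appendix~\ref{apx:rnn}.

\begin{proposition}
\label{prop:esn}
For every $\epsilon>0$,
\begin{equation}
\label{eqn:esn}
\ln\mathcal{N}(\mathcal{H}_{ESN,t},\epsilon,\|\cdot\|)\le\frac{K^2}{\epsilon^2}\,d_yS_t^2\ln(2d_yd_h).
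\end{equation}
\end{proposition}

\textit{Proof}: The proof is given in Appendix~\ref{apx:esn}.

The three terms of (\ref{eqn:rnn}) are the costs of $V$, $W$ and $U$, in that order.
An ESN pays only for $V$.

\subsection{Comparison with the original bounds}

Proposition~\ref{prop:esn} is exactly Proposition 2 of~\cite{SCL}.
For the RNN, the bound derived in~\cite[Appendix A]{SCL} is the sum of the quantities called $\ln Q$, $\ln N_i$ and $\ln M_i$ there.
With the radii chosen there, this sum equals
\begin{align}
\label{eqn:source}
\frac{9K^2}{\epsilon^2}\bigg[&d_yS_t^2\ln(2d_yd_h)+d_h\,t^2\sum_{k=0}^{t-1}q^{2k}\ln(2d_hd_x)\nonumber\\
&+d_h(t-1)^2\sum_{k=1}^{t-1}q^{2k}S_{t-k}^2\ln(2d_h^2)\bigg].
\end{align}
The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:cs}
S_t^2\le t\sum_{k=0}^{t-1}q^{2k},\qquad D_t^2\le(t-1)\sum_{k=1}^{t-1}q^{2k}S_{t-k}^2.
\end{equation}
Hence (\ref{eqn:rnn}) implies the bound (\ref{eqn:source}) term by term for all parameter values, with factors $t$ and $t-1$ to spare in the last two terms.

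The formula printed as Proposition 1 of~\cite{SCL} differs from (\ref{eqn:source}) because of slips in the final substitution.
Its first term lacks $d_y$, and its second has $q^2$ in place of $d_h$.
Its third lacks $d_h$, and has the denominator $q-1$ in place of $q^2-1$ in one geometric sum.

That formula cannot be proved in general, because it is false.
Take $n=t=d_x=d_h=1$ and $X_1=1$, with $\sigma_h$ the ReLU and $\sigma_y$ the identity.
Let $B_{rec}=1/2$, and let the other norm bounds and Lipschitz constants be $1$.
The outputs fill the unit ball of $\mathbb{R}^{d_y}$, so comparing volumes at $\epsilon=1/2$ gives $\ln\mathcal{N}\ge d_y\ln2$.
The printed bound is $36\ln(2d_y)+9\ln2$, which for $d_y=512$ is only $369\ln2$.
Appendix~\ref{apx:width} shows that, for general Lipschitz activations, restoring $d_y$ alone is not enough.
We therefore take (\ref{eqn:source}) as the correct statement of the result of~\cite{SCL}.

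For long sequences, our gain in $t$ pays for the missing factors.
Suppose that $q\ne1$, so that the printed formula is defined, and that
\begin{equation}
\label{eqn:long}
t>d_h,\qquad tq^2\ge d_h+d_y\frac{\ln(2d_yd_h)}{\ln(2d_hd_x)}.
\end{equation}
By (\ref{eqn:cs}), the first two terms of (\ref{eqn:rnn}) together are then at most the printed second term.
The third is at most the printed third term, since the altered denominator only multiplies a positive summand by $q+1$.
So the printed formula does hold under (\ref{eqn:long}).
With $\rho_h=1$, this includes the parameters of the experiments in~\cite{SCL}: $t=500$, $d_x=4$, $d_h=64$, $d_y=6$ and $B_{rec}=0.7$.

\section{Conclusion}
\label{sec:conclusion}

We derived the RNN and ESN covering number bounds from one counting lemma.
Because the lemma allows the data to depend on the matrix being covered, each weight matrix is covered only once.
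This shortens the proof and improves the dependence on the sequence length.
We do not claim that the dependence on $d_h$ is optimal for coordinatewise activations, for which width-independent bounds of a different form are known for feedforward networks~\cite{GRS,Shamir}.

\appendices

\section{Proof of the RNN bound}
\label{apx:rnn}

We begin with the counting lemma.
Its special case $F(A)=AX$ is the Frobenius norm case of~\cite[Lemma 3.2]{BFT}, in the form quoted in~\cite{SCL}.

\begin{lemma}
\label{lem:walk}
Let $F$ map the ball $\mathcal{B}=\{A\in\mathbb{R}^{m\times d}:\|A\|\le B\}$ into a vector space with a seminorm $|\cdot|$.
Suppose that for each $C\in\mathcal{B}$ there are finitely many matrices $Z_i$, which may depend on $C$, such that $\sum_i\|Z_i\|\le b$ and
\begin{equation}
\label{eqn:hyp}
|F(A)-F(C)|\le\sum_i\|(A-C)Z_i\|\qquad\text{for all }A\in\mathcal{B}.
\end{equation}
Then, for every $\epsilon>0$, the set $F(\mathcal{B})$ has an $\epsilon$-cover by at most $(2md)^{m(Bb/\epsilon)^2}$ points of its convex hull.
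\end{lemma}

\textit{Proof}: We may assume $Bb>0$, since otherwise $F$ is constant.
For each $C$, discard any zero $Z_i$ and fix an orthonormal eigenbasis $v_1,\dots,v_d$ of $\sum_iZ_iZ_i^{T}/\|Z_i\|$.
The eigenvalues $\lambda_j$ are nonnegative, and their sum is $\sum_i\|Z_i\|\le b$.
With $e_1,\dots,e_m$ the standard basis of $\mathbb{R}^m$, call the $2md$ unit-norm matrices $\pm e_rv_j^{T}$ the \emph{moves at $C$}.
For $\Delta=A-C$, (\ref{eqn:hyp}) and Cauchy--Schwarz give
\begin{equation*}
|F(A)-F(C)|^2\le b\sum_i\frac{\|\Delta Z_i\|^2}{\|Z_i\|}
=b\sum_j\lambda_j\|\Delta v_j\|^2
\le mb^2\max_{r,j}\langle\Delta,e_rv_j^{T}\rangle^2.
\end{equation*}
So some move $E$ at $C$ satisfies
\begin{equation}
\label{eqn:move}
|F(A)-F(C)|\le b\sqrt{m}\,\langle A-C,E\rangle.
\end{equation}

Let $L=\lceil m(Bb/\epsilon)^2\rceil$ and $\eta=B/\sqrt{L}$.
Given $A\in\mathcal{B}$, start at $C_1=0$.
At $C_k$, choose a move $E_k$ satisfying (\ref{eqn:move}), and let $C_{k+1}$ be the point of $\mathcal{B}$ nearest to $C_k+\eta E_k$.
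Projecting onto $\mathcal{B}$ does not increase the distance to $A$, so
\begin{equation*}
\|A-C_{k+1}\|^2\le\|A-C_k\|^2-2\eta\langle A-C_k,E_k\rangle+\eta^2.
\end{equation*}
Summing gives $\sum_{k=1}^L\langle A-C_k,E_k\rangle\le(B^2+L\eta^2)/(2\eta)=B\sqrt{L}$.
By (\ref{eqn:move}) and the triangle inequality,
\begin{equation*}
\bigg|F(A)-\frac1L\sum_{k=1}^LF(C_k)\bigg|\le Bb\sqrt{\frac{m}{L}}\le\epsilon.
\end{equation*}
The set of moves at a point does not depend on $A$.
Hence, as $A$ varies, there are at most $(2md)^{L-1}$ sequences $C_1,\dots,C_L$, and at most that many averages.
Since $L-1<m(Bb/\epsilon)^2$, these averages form the required cover. $\blacksquare$

\subsection{Comparing two networks}

Let $H_i$ and $H_i'$ be the states of admissible pairs $(W,U)$ and $(W',U')$.
At time $i$, the arguments of $\sigma_h$ differ by
\begin{equation*}
(W-W')X_i+(U-U')H_{i-1}'+U(H_{i-1}-H_{i-1}').
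\end{equation*}
Applying the Lipschitz bound and iterating, we get for $j\le t$
\begin{equation}
\label{eqn:perturb}
\|H_j-H_j'\|\le\rho_h\sum_{i=1}^jq^{j-i}\Big(\|(W-W')X_i\|+\|(U-U')H_{i-1}'\|\Big).
\end{equation}
When $W'=0$, every $H_i'$ vanishes. Thus (\ref{eqn:perturb}) also gives
\begin{equation}
\label{eqn:state}
\|H_j\|\le aS_j,\qquad\text{where }a=\rho_hB_{in}B_X.
\end{equation}

\subsection{Covering the three weight matrices}

Let $\delta=\epsilon/(3\rho_yB_{out})$, so that $a/\delta=3K/\epsilon$.
We apply Lemma~\ref{lem:walk} to the three balls of weights in (\ref{eqn:constraints}).

\begin{enumerate}
\item \emph{Input weights, at radius $\delta$.}
Take $Z_i=\rho_hq^{t-i}X_i$ for $1\le i\le t$, and $F(W)=W$ with the seminorm $|W|=\sum_i\|WZ_i\|$.
The lemma applies with $Bb=aS_t$.
Its centers $\hat W$ are admissible by convexity.
By (\ref{eqn:perturb}), each $W$ has a center with $\|H_t(W,U)-H_t(\hat W,U)\|\le\delta$ for all admissible $U$.

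\item \emph{Recurrent weights, at radius $\delta$.}
For each $\hat W$, take $F(U)=H_t(\hat W,U)$ and $Z_i=\rho_hq^{t-i}H_{i-1}(\hat W,C)$.
By (\ref{eqn:perturb}) and (\ref{eqn:state}), the lemma applies with $Bb=a\sum_{i=2}^tq^{t-i+1}S_{i-1}=aD_t$.
Each $U$ has a center $\hat H$ with $\|H_t(\hat W,U)-\hat H\|\le\delta$, and all centers satisfy $\|\hat H\|\le aS_t$ by convexity.

\item \emph{Output weights, at radius $\epsilon/3$.}
For each $\hat H$, take $F(V)=\sigma_y(V\hat H)$ and the single matrix $Z_1=\rho_y\hat H$.
The lemma applies with $Bb=KS_t$.
Each $V$ has a center $\hat Y$ with $\|\sigma_y(V\hat H)-\hat Y\|\le\epsilon/3$.
\end{enumerate}

Given admissible $(W,U,V)$, choose $\hat W$, $\hat H$ and $\hat Y$ in this order. Then
\begin{equation*}
\|Y_t-\hat Y\|\le\rho_yB_{out}\|H_t(W,U)-\hat H\|+\frac{\epsilon}{3}\le2\rho_yB_{out}\delta+\frac{\epsilon}{3}=\epsilon.
\end{equation*}
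The number of possible $\hat Y$ is at most the product of the three size bounds,
\begin{equation*}
(2d_hd_x)^{d_h(3KS_t/\epsilon)^2}\cdot(2d_h^2)^{d_h(3KD_t/\epsilon)^2}\cdot(2d_yd_h)^{d_y(3KS_t/\epsilon)^2}.
\end{equation*}
Taking logarithms proves Proposition~\ref{prop:rnn}. $\blacksquare$

\section{Proof of the ESN bound}
\label{apx:esn}

Here $H_t$ is fixed.
Apply Lemma~\ref{lem:walk} at radius $\epsilon$ to $F(V)=\sigma_y(VH_t)$, with $Z_1=\rho_yH_t$.
By (\ref{eqn:state}) we may take $Bb=KS_t$, which gives (\ref{eqn:esn}). $\blacksquare$

\section{Necessity of a width factor}
\label{apx:width}

This example is not used in the proofs above.
It adapts the constructions of Daniely and Granot~\cite{DG} and Magen and Shamir~\cite{MS}.
Its activation is Lipschitz, which is all that the proof in~\cite{SCL} uses besides $\sigma_h(0)=0$, but it is not coordinatewise.

Let $t=d_y=1$, $n=2^k$, $d_x=k+1$ and $d_h=k+n$.
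The observations are $x_u=(u,1)$ for $u\in\{\pm1\}^k$.
By the Gilbert--Varshamov bound, there is a set $G\subset\{0,1\}^n$ of at least $e^{n/8}$ words with pairwise Hamming distances at least $n/4$.
Index their coordinates by $u$.
For $g\in G$, let $W_g$ be block diagonal, with blocks $I_k$ and the column $2g/\sqrt{n}$.
The points $W_gx_u=(u,2g/\sqrt{n})$ are at distance at least $1$ from one another and from the origin.
Set
\begin{equation*}
P=\{0\}\cup\{W_gx_u:g\in G,\ g_u=0\},\qquad\sigma_h(z)=\min\{1,\operatorname{dist}(z,P)\}\,e_1.
\end{equation*}
Then $\sigma_h$ is $1$-Lipschitz and $\sigma_h(0)=0$.

With $V=e_1^{T}$ and $\sigma_y$ the identity, the network with input weights $W_g$ outputs $g$.
These outputs are at least $\sqrt{n}/2$ apart, so $\ln\mathcal{N}\ge2^k/8$ at $\epsilon=\sqrt{n}/5$.
We may take $B_X^2=n(k+1)$, $B_{in}^2=k+4$, $B_{out}=1$ and $B_{rec}=1/2$.
Then $K^2/\epsilon^2=25(k+1)(k+4)$, and the printed bound of~\cite{SCL} is $O(k^3)$.
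It therefore fails for large $k$ even with $d_y=1$.
On this example, (\ref{eqn:rnn}) is tight up to a factor $O(\ln^3d_h)$.

\end{document}
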